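# Unconditionally Secure Sampling with Vanishing Error by Any Number of Malicious Parties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Rane, and Ishwar determined which joint distributions two malicious parties can securely sample by speaking simultaneously ("cheap talk") or in turn ("polite talk"). We solve this problem for any number of parties and any monotone family of corruptible coalitions. We assume finite alphabets, private channels, a broadcast channel, and static corruption. We allow an arbitrarily small statistical error but no abort. Call a split of the parties critical if each of its two sides is corruptible. With cheap talk, a distribution can be securely sampled exactly when mutual information equals Wyner common information across every critical split, and then $2n^3$ rounds suffice for $n$ parties. With polite talk, the condition is independence across every critical split. The error in the first result is unavoidable: three parties, any two of whom may be malicious, can sample a uniform cell of a Latin square with zero error exactly when the square is a relabeled group table.

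**Index Terms:** secure sampling, dishonest majority, common information, correlated equilibrium

## I. Introduction

A mediator realizes a correlated equilibrium by drawing an action profile and privately telling each player its own action. Players who have no mediator may try to produce the profile by talking. Their protocol is a faithful substitute if a deviating coalition can neither bias the other players' actions nor learn more about them than the mediator would have disclosed. We ask which distributions admit such a protocol when the players have unlimited computing power.

Wang, Rane, and Ishwar [1] answered this question for two parties. For more parties without an honest majority, the published answers that we know of are partial, even when every party follows the protocol. The most recent, by Anilkumar, Jain, Prabhakaran, and Prabhakaran [2], treats four such parties with binary outputs. Malicious parties add a further difficulty. A coalition can misreport its internal conversation without being contradicted, and can stop cooperating when it dislikes the emerging outcome.

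We characterize both cheap talk and polite talk for all numbers of malicious parties, all finite alphabets, and all monotone families of statically corruptible coalitions. The parties have private and broadcast channels, and the error must be made arbitrarily small. Unlike the two-party protocols of [1], ours are not error-free, and we prove that they cannot be in general. These are feasibility results, and the messages in our cheap talk protocol are very long.

Sec. II gives the model and the earlier results. Sec. III proves the characterization (Thm. 3) and the obstruction to zero error (Thm. 4), and then applies the characterization to games.

## II. Preliminaries

Let $N=\{1,\dots,n\}$ with $n\ge2$, and let $X=(X_1,\dots,X_n)$ have distribution $P$ on a finite set $\mathcal X=\prod_i\mathcal X_i$. A set used as a subscript selects coordinates or a marginal. Whenever $S$ and $T$ appear together, they are complementary subsets of $N$. We write $d$ for the total variation distance between laws.

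### A. Games and Equilibria

A game has action sets $\mathcal X_i$ and utilities $u_i:\mathcal X\to[0,1]$.

**Definition 1.** The distribution $P$ is *resilient to* $S$ if $E[u_i(X'_S,X_T)]\le E[u_i(X)]$ for every $i\in S$ and every $X'_S$ such that $X'_S-X_S-X_T$ is a Markov chain. It is a *correlated equilibrium* if it is resilient to every singleton.

### B. Secure Sampling Protocols

Each pair of parties has a private channel, and all parties share a broadcast channel. They start with no shared randomness. In each round, messages and private coins come from finite sets, and a missing or invalid message is read as a default symbol.

Under *cheap talk*, all messages of a round are chosen before any is delivered. Under *polite talk*, only one party sends in each round, according to a public schedule. The broadcast transcript determines when the interaction ends, and party $i$ then outputs $V_i\in\mathcal X_i$.

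An *adversary structure* $\mathcal A$ is a nonempty family of proper subsets of $N$ that is closed under taking subsets. One coalition $S\in\mathcal A$, fixed in advance, may follow any joint strategy. Its view, $\mathrm{View}_S$, consists of the coins and messages seen by its members, and is empty if $S=\emptyset$. The number of rounds may be unbounded, but the interaction must end almost surely against every such strategy.

**Definition 2.** A protocol *samples $P$ with error $\varepsilon$ against $\mathcal A$* if, for every $S\in\mathcal A$ and every strategy of $S$, there are random variables $(\overline U,\overline X)$ such that

1. $\overline X\sim P$;
2. $\overline U-\overline X_S-\overline X_T$ is a Markov chain;
3. $d\big((\mathrm{View}_S,V_T),(\overline U,\overline X_T)\big)\le\varepsilon$.

We call $P$ *securely samplable* if such a protocol exists for every $\varepsilon>0$.

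The case $S=\emptyset$ says that $d(V,X)\le\varepsilon$ in an honest execution. For two parties, either of whom may be malicious, and $\varepsilon=0$, this is [1, Defn. 3].

**Definition 3.** A set $S$ is *critical* if both $S$ and $T$ belong to $\mathcal A$. The distribution $P$ is *separable across* $S$ if $I(X_S;X_T)=C(X_S;X_T)$, where
$$C(X_S;X_T)=\min_{W:\ X_S-W-X_T}I(X;W)$$
is the Wyner common information [3].

### C. Background Results

**Theorem 1** ([1, Thm. 2]). *Two parties, either of whom may be malicious, can sample $P$ with zero error by cheap talk exactly when $I(X_1;X_2)=C(X_1;X_2)$. They can do so by polite talk exactly when $X_1$ and $X_2$ are independent.*

For semi-honest parties, who follow the protocol, the two-party condition is due to Wang and Ishwar [4]; see also [5, Prop. 5.1] for statistical security. Prabhakaran and Prabhakaran [6] characterized multiparty sampling by public discussion. With private channels, separability across all splits is known to suffice for three semi-honest parties, and for four with binary outputs [2]. For two malicious parties, obstructions to sampling without abort appear in [7], [8].

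When there are no critical sets, general secure computation applies.

**Theorem 2** ([9] for thresholds; [10], [11] in general). *Suppose no two sets of $\mathcal A$ cover $N$. With private and broadcast channels, every finite function with private outputs can be securely computed against $\mathcal A$, with guaranteed output and any prescribed error $\varepsilon>0$, in a fixed number of rounds. This holds even if malicious parties see each round's incoming messages before sending their own.*

For such $\mathcal A$, every $P$ is securely samplable by polite talk in a fixed number of rounds. The parties compute a dyadic approximation of $P$ from the XOR of their random input strings, and each round is replaced by $n$ turns.

**Lemma 1** (see [1, Lem. 1]). *The distribution $P$ is separable across $S$ exactly when $X_S-W-X_T$ holds for some $W$ that is almost surely a function of $X_S$ and also a function of $X_T$.*

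We always have $I\le C$. The minimum defining $C$ is attained on an alphabet of size bounded in terms of $|\mathcal X|$ [3], so compactness shows that $C$ is lower semicontinuous in $P$.

We also use the continuity of conditional entropy [12]. There is a function $\eta(\varepsilon)$, depending only on $|\mathcal X|$ and tending to zero with $\varepsilon$, with the following property. If $A$ and $A'$ take values in a set of size at most $|\mathcal X|$ and $d((A,B),(A',B'))\le\varepsilon$, then
$$|H(A|B)-H(A'|B')|\le\eta(\varepsilon).\tag{1}$$

The *crossing transcript* $M$ of a split consists of all broadcasts and all messages between $S$ and $T$. It has the following standard rectangle property.

**Lemma 2.** *Let $S\ne\emptyset$ and let $T$ be honest. Given $\mathrm{View}_S$, the coins of $T$ have their prior law, conditioned on producing the messages of $T$ in $M$ when fed the messages of $S$ in $M$. This law depends only on $M$, and not on the strategy of $S$.*

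This holds because $\{M=m\}$ is the intersection of an event about the coins of $S$ with an event about the independent coins of $T$.

## III. Main Results

We show that the two conditions of Thm. 1, imposed on every critical split, are necessary and sufficient for secure sampling. Most of the work concerns sufficiency for cheap talk.

The parties first build a hidden list of outcomes that has the correct empirical distribution in *every* honest execution. An audit then forces a coalition to behave consistently with some honest execution. It does not matter which one, because a public coin selects the entry of the list afterwards.

### A. Secure Protocols for Sampling

We begin with a statistical version of [1, Lem. 2].

**Lemma 3.** *If a protocol samples $P$ with error $\varepsilon$ against $\mathcal A$, then in an honest execution every $S\in\mathcal A$ satisfies*
$$H(V_T|\mathrm{View}_S)\ge H(X_T|X_S)-\eta(\varepsilon),\qquad I(\mathrm{View}_S;V_T|V_S)\le2\eta(\varepsilon).$$

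*Proof.* The Markov chain in Defn. 2 gives $H(\overline X_T|\overline U)\ge H(X_T|X_S)$, so (1) gives the first inequality. Since $d(V,X)\le\varepsilon$, we also have $H(V_T|V_S)\le H(X_T|X_S)+\eta(\varepsilon)$. Subtracting gives the second. ∎

For the next two lemmas, let $\mathcal Y=\prod_i\mathcal Y_i$ be finite. For every nonempty $T\subseteq N$, let $G_T$ be a group of permutations of $\mathcal Y_T$, acting on $\mathcal Y$ by fixing the other coordinates. An *orbit* means an orbit of the group generated by all the $G_T$. A pair $(U,Y_T)$ is *$G_T$-invariant* if $(U,hY_T)$ has the same law as $(U,Y_T)$ for all $h\in G_T$.

The equality test in the next proof adapts the linear-independence test of Beimel et al. [13]. Related tests are used in [14].

**Lemma 4.** *For every $n\ge1$ and every orbit $O$, there is a protocol of $2(n-1)$ rounds, using only private channels, whose honest execution has the following properties. The output $Y$ is exactly uniform on $O$, and $(\mathrm{View}_S,Y_T)$ is $G_T$-invariant for every nonempty $T$.*

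*Proof.* We use induction on $n$, for all alphabets and groups at once. If $n=1$, the party samples locally.

For $n>1$, put $N'=N\setminus\{n\}$ and $\mathcal Z=\mathcal Y_{N'}$. A *table* is a map $t:\mathcal Z\to\mathcal Z$, of which party $i\in N'$ holds the component $t_i:\mathcal Z\to\mathcal Y_i$. For $T\subseteq N'$, a permutation $h$ of $\mathcal Y_T$ acts on tables by $t\mapsto h\circ t$. This action reads and changes only the components held by $T$.

*Step 1.* The parties in $N'$ run the following instances of the inductive protocol, in parallel and with independent coins.

- (a) They sample a table $a$ from the orbit of the identity table, where the group for $T$ is the full symmetric group of $\mathcal Y_T$. Thus $a$ is a bijection.
- (b) They sample a table $g$ from the orbit of the identity table, where the group for $T$ is $G_T$. Thus $(z,y_n)\mapsto(g(z),y_n)$ permutes $O$.
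- (c) For each $(u,z)\in\mathcal Z^2$, they sample an $(n-1)\times(n-1)$ matrix over $\mathbb F_2$, of which party $i$ holds the row $R_i^{u,z}$. The orbit is that of the identity matrix, and the group for $T$ consists of the invertible linear recombinations of the rows in $T$. Thus the rows are linearly independent.
- (d) For each $(u,z)\in\mathcal Z^2$, they sample masks $K_i^{u,z}\in\mathbb F_2^{n-1}$, one for each party. The orbit is that of zero, and the group for $T$ consists of the translations by $T$-tuples with sum zero. Thus the masks sum to zero.

*Step 2.* For each $(u,z)$, party $i\in N'$ sets $c_i^{u,z}=\mathbf 1(a_i(u)\ne g_i(z))$ and sends party $n$ the vector
$$\mu_i^{u,z}=c_i^{u,z}R_i^{u,z}+K_i^{u,z}.$$
The sum of these vectors over $i$ is zero exactly when $a(u)=g(z)$.

*Step 3.* Party $n$ draws $(z^*,y_n)$ uniformly from $O$. It finds the unique $u^*$ with $a(u^*)=g(z^*)$, sends $u^*$ to every other party, and outputs $y_n$. Each party $i\in N'$ outputs $a_i(u^*)$.

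These steps add two rounds. The output is $Y=(g(z^*),y_n)$. By (b), it is uniform on $O$ and independent of everything in Step 1. We check invariance in two cases.

*Case $n\in T$.* If $S$ is empty, uniformity suffices. Otherwise $\mathrm{View}_S$ consists of the views of $S$ in Step 1 and of $u^*=a^{-1}(Y_{N'})$. We claim that its law given $Y=y$ depends only on $y_S$.

This is immediate if $S=N'$. Otherwise, take $y,y'\in O$ with $y_S=y'_S$, and a permutation $\sigma$ of $\mathcal Y_{N'\setminus S}$ that sends $y'_{N'\setminus S}$ to $y_{N'\setminus S}$. Then
$$(\sigma\circ a)^{-1}(y_{N'})=a^{-1}(y'_{N'}).$$
By induction, replacing $a$ with $\sigma\circ a$ preserves its joint law with the views of $S$ in Step 1. This proves the claim. Each $h\in G_T$ fixes $y_S$ and preserves the uniform law on $O$, so invariance follows.

*Case $n\in S$.* Put $S'=S\setminus\{n\}$. Let $\Phi$ be the views of $S'$ in (a) and (b). Let $\Psi$ consist of the views of $S'$ in (c) and (d), the messages sent by $T$ in Step 2, and the coins of party $n$. Then $\mathrm{View}_S$ is a function of $(\Phi,\Psi)$.

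We claim that, given the executions of (a) and (b), the law of $\Psi$ depends only on
$$\mathcal E=\{(u,z):a_T(u)=g_T(z)\}.$$
Different pairs $(u,z)$ use independent instances, so fix one pair and drop the superscripts.

The sum $\sum_{i\in T}K_i$ equals $\sum_{i\in S'}K_i$, so it is determined by the view of $S'$. By the invariance in (d), given that view, $K_T$ is uniform among the tuples with this sum. Hence, given the rows and the views of $S'$, the tuple $\mu_T$ is uniform among the tuples with sum
$$\sum_{i\in T}c_iR_i+\sum_{i\in S'}K_i.$$
Invertible linear maps act transitively on the nonzero vectors $c_T$. By the invariance in (c), the joint law of $\sum_{i\in T}c_iR_i$ and the views of $S'$ is therefore the same for all nonzero $c_T$. Finally, $c_T=0$ exactly when $(u,z)\in\mathcal E$. This proves the claim.

Now let $h\in G_T$. By induction and independence, $(\Phi,h\circ a,h\circ g)$ has the law of $(\Phi,a,g)$. This substitution leaves $\mathcal E$ unchanged, so $(\Phi,\Psi,h\circ a)$ has the law of $(\Phi,\Psi,a)$. Since $u^*$ is part of $\mathrm{View}_S$ and $Y_T=a_T(u^*)$, invariance follows. ∎

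The next lemma combines Lem. 4 with three known devices: representing a distribution by a list [15], random audits [16], and recording disputes [17].

**Lemma 5.** *Let $Q$ be a distribution on $\mathcal Y$ with rational probabilities that is preserved by every $G_T$, and let $L\ge1$ be an integer. There is a cheap talk protocol of at most $2n^3$ rounds, with outputs $Y_i$, that has the following property. For every $S\ne N$ and every strategy of $S$, the pair $(\mathrm{View}_S,Y_T)$ is within distance $n^2/L$ of a $G_T$-invariant pair $(U',Y'_T)$ with $Y'_T\sim Q_T$.*

*Proof.* Fix a list in $\mathcal Y^m$, for a suitable $m$, whose empirical distribution is $Q$. Let each $G_T$ act on lists by applying the same permutation to all entries. Every list in the resulting orbit has empirical distribution $Q$.

Let $\Pi$ be the protocol of Lem. 4 for this orbit, in which party $i$ receives coordinate $i$ of every entry. Extend its rules arbitrarily to incoming messages that never occur in honest executions.

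To toss a *public coin* in a cyclic group, all parties simultaneously broadcast uniform elements and add them. As long as one party is honest, the result is uniform and independent of the past.

The parties maintain a public collection of *flagged* singletons and pairs, initially empty. The channel $\{i,j\}$ is *open* if it contains a flagged set, and messages on open channels are broadcast. If $\{i\}$ is flagged, its coins in $\Pi$ are fixed to a default value. All its incoming messages are then public, so everyone computes its outgoing messages and reports, and treats them as broadcast.

A *phase* proceeds as follows.

1. Run $L$ independent copies of $\Pi$ in parallel.
2. Toss a public coin to choose one copy to keep.
3. For every other copy, each party broadcasts a report of its coins and of all the messages that it sent and received.
4. Flag $\{i\}$ if a report of $i$ violates the rules of $\Pi$ or contradicts a broadcast message. If there is no such party, flag every pair whose reports disagree about a message between them.

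If a flag is raised, the parties discard all copies and start a new phase with fresh coins. Otherwise they toss a final public coin to choose an index in $\{1,\dots,m\}$. Each party outputs its coordinate of that entry of the kept list.

*Termination.* An honest party's reports are valid, and two honest parties never disagree. So every flagged set meets $S$, and a channel between two honest parties is never open.

Every flag raised is also new. The reports of a flagged party are valid, and two valid reports agree on every open channel. An honest singleton is never flagged, so there are at most $n(n+1)/2$ phases. Each has $2n$ rounds, for a total of at most $n^2(n+1)+1\le2n^3$.

*The audit.* If $S=\emptyset$, no flag is raised and the output has law $Q$. So assume $S\ne\emptyset$. Call a copy *explainable* if its messages between $S$ and $T$ occur together in some honest execution of $\Pi$.

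If a phase raises no flag, the reports for each audited copy form an honest execution of $\Pi$. The reports of $T$ are truthful, so that copy is explainable.

Call the whole execution *good* if the copy kept in the last phase is explainable. Otherwise, some phase had exactly one unexplainable copy and the coin selected it. Explainability is settled before that coin is tossed, so this has probability at most $1/L$ in each phase, and at most $n^2/L$ overall.

*The output.* Let $U_0$ be the view of $S$ just before the final coin. It determines whether the execution is good. Condition on a good value of $U_0$, and apply Lem. 2.

The honest coins of the kept copy have affected no message outside that copy. So the only condition on them is that they reproduce its messages from $T$ to $S$. The honest part of the kept list therefore has the same conditional law as in an honest execution of $\Pi$ with that crossing transcript. By Lem. 4, this law is preserved by $G_T$ and is supported on lists with empirical distribution $Q_T$.

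Given $U_0$, the messages of the final round are independent of this list, and the selected index is uniform. Thus $Y_T$ has law $Q_T$ given $U_0$, and its law given the full view is preserved by $G_T$.

Set $U'=\mathrm{View}_S$. Let $Y'_T=Y_T$ in good executions, and let $Y'_T$ be a fresh sample of $Q_T$ otherwise. This pair has the required properties. ∎

We next convert invariance into privacy. The probabilities of $P$ may be arbitrary real numbers.

**Lemma 6.** *If $P$ is separable across every set, then for every $\varepsilon>0$ some cheap talk protocol of at most $2n^3$ rounds samples $P$ with error $\varepsilon$ against all proper subsets of $N$.*

*Proof.* Let $\mathcal Y_i=\mathcal X_i^D$, and let $P^D$ be the law of $D$ independent samples of $P$. Let $G_T$ consist of all permutations of $\mathcal Y_T$ whose action on $\mathcal Y$ preserves $P^D$.

Since $P^D$ is constant on orbits, we can round the masses of the orbits to obtain a rational $Q$ that is constant on orbits, has the same support, and satisfies $d(Q,P^D)\le\delta$. Run the protocol of Lem. 5 for $Q$, and let each party output the first of its $D$ symbols.

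Fix $S$ and its strategy. Let $\kappa(\cdot|y_T)$ be the law of $U'$ given $Y'_T=y_T$ in Lem. 5. Then $\kappa(\cdot|hy_T)=\kappa(\cdot|y_T)$ for $h\in G_T$. Draw $(X^1,\dots,X^D)\sim P^D$, and then draw $\overline U\sim\kappa(\cdot|X_T^1,\dots,X_T^D)$. We have
$$d\big((\mathrm{View}_S,V_T),(\overline U,X_T^1)\big)\le n^2/L+\delta.\tag{2}$$

Let $W=w(X_T)$ be as in Lem. 1, with $W$ constant if $S=\emptyset$. Put $W^k=w(X_T^k)$. For $x$ in the support of $P_T$, define
$$p_x=\Pr(X_T=x\mid W=w(x)),\qquad n_x=\#\{k:X_T^k=x\},\qquad \nu_w=\#\{k:W^k=w\}.$$
Let $\Sigma$ consist of $(W^1,\dots,W^D)$ and all the counts $n_x$.

By Lem. 1, a sequence $y=(x^1,\dots,x^D)$ with $y_T$ in the support has probability
$$P^D(y)=\prod_k\Pr\big(X_S=x_S^k,\,W=w(x_T^k)\big)\prod_x p_x^{n_x}.$$
This depends on $y_T$ only through $\Sigma$. So the transposition of any two sequences $y_T$ with the same $\Sigma$ belongs to $G_T$. Consequently, $\kappa(\cdot|y_T)$ depends only on $\Sigma$.

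Set $\overline X_S=X_S^1$, and draw $\overline X_T$ afresh from the law of $X_T$ given $W=W^1$. Then $\overline X\sim P$. Since $W^1$ is a function of $\overline X_S$, the Markov chain $\overline U-\overline X_S-\overline X_T$ holds.

Given $\Sigma$, a value $x$ with $w(x)=W^1$ is taken by $X_T^1$ with probability $n_x/\nu_{W^1}$, and by $\overline X_T$ with probability $p_x$. Given only the counts, $W^1=w$ has probability $\nu_w/D$. Therefore
$$
\begin{aligned}
d\big((\overline U,X_T^1),(\overline U,\overline X_T)\big)
&\le d\big((\Sigma,X_T^1),(\Sigma,\overline X_T)\big)\\
&=\frac1{2D}\sum_xE\big|n_x-\nu_{w(x)}p_x\big|\\
&\le\frac1{2D}\sum_x\sqrt{D\,P_T(x)}\ \le\ \frac12\sqrt{|\mathcal X|/D}.
\end{aligned}\tag{3}
$$
The third line uses Cauchy–Schwarz and the fact that $n_x$, given $\nu_{w(x)}$, is binomial with variance at most $\nu_{w(x)}p_x$. Choosing $L$ and $D$ large and $\delta$ small makes the sum of (2) and (3) at most $\varepsilon$. ∎

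The last lemma disposes of the noncritical splits by appending a replicated secret sharing [18] of the entire outcome.

**Lemma 7.** *Suppose $P$ is separable across every critical set. Then there is a finitely valued $X'=(X'_1,\dots,X'_n)$, with each $X'_i$ including $X_i$, whose law is separable across every set and which satisfies $X'_S-X_S-X_T$ for all $S\in\mathcal A$.*

*Proof.* Identify each $\mathcal X_i$ with a cyclic group. Given $X$, draw shares $(Z_A)_{A\in\mathcal A}$ in $\mathcal X$ uniformly subject to $\sum_AZ_A=X$. Put
$$X'_i=\big(X_i,(Z_A)_{A\not\ni i}\big).$$
A set $S$ holds $Z_A$ exactly when $S\not\subseteq A$. If $S\in\mathcal A$, it lacks $Z_S$, so the shares that it holds are independent of $X$. This gives the Markov chain.

If $S\notin\mathcal A$, then $S$ holds every share, so $X'_T$ is a function of $X'_S$. Lem. 1 then applies with $W=X'_T$. The case $T\notin\mathcal A$ is symmetric.

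Now let $S$ be critical, and take $W$ from Lem. 1 for $P$. The shares with $A\supseteq T$ are held only by $S$, those with $A\supseteq S$ only by $T$, and the rest by both sides. Both sides can also compute
$$\Delta=\sum_{A\supseteq T}Z_A-(X_S,0)=(0,X_T)-\sum_{A\not\supseteq T}Z_A.\tag{4}$$
Let $W'$ consist of $W$, $\Delta$, and the shares held by both sides.

The probability of $(x,z)$ is proportional to $P(x)\mathbf 1(\sum_Az_A=x)$. Once $W'$ is fixed, $P(x)$ factors across the split, and the constraint becomes the two equations in (4), one on each side. Thus $X'_S-W'-X'_T$, and Lem. 1 applies. ∎

**Theorem 3.** *Let $P$ be an $n$-party distribution on finite alphabets, and let $\mathcal A$ be any adversary structure. With private and broadcast channels, and in the sense of Defn. 2:*

1. *$P$ is securely samplable against $\mathcal A$ by cheap talk if and only if $I(X_S;X_T)=C(X_S;X_T)$ for every critical $S$. In that case, $2n^3$ rounds suffice for every $\varepsilon>0$.*
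2. *$P$ is securely samplable against $\mathcal A$ by polite talk if and only if $X_S$ and $X_T$ are independent for every critical $S$.*

*Proof.* *Cheap talk, converse.* Let $S$ be critical, and consider an honest execution of a protocol with error $\varepsilon$. By Lem. 2, $V_S-M-V_T$ is a Markov chain. Both sides see $M$, so Lem. 3, applied to each side, and (1) give
$$
\begin{aligned}
C(V_S;V_T)\le I(V;M)&=H(V)-H(V_S|M)-H(V_T|M)\\
&\le H(X)-H(X_S|X_T)-H(X_T|X_S)+3\eta(\varepsilon)\\
&=I(X_S;X_T)+3\eta(\varepsilon).
\end{aligned}
$$
As $\varepsilon\to0$, lower semicontinuity gives $C(X_S;X_T)\le I(X_S;X_T)$, and hence equality.

*Cheap talk, achievability.* Apply Lem. 6 to the law of $X'$ from Lem. 7, and let the parties omit the shares from their outputs. For $S\in\mathcal A$, the chains $\overline U-\overline X'_S-\overline X'_T$ and $\overline X'_S-\overline X_S-\overline X_T$ imply $\overline U-\overline X_S-\overline X_T$. Omitting the shares does not increase the distance in Defn. 2.

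*Polite talk, converse.* We use the product bound for coin flipping (see [19, Lem. 5]), truncated so that it covers unbounded interaction. Fix a protocol with error $\varepsilon$, a critical $S$, an outcome $x$, and a horizon $r$. Pad finished executions with idle rounds.

Let $m$ be a crossing transcript of at most $r$ rounds that has positive probability in an honest execution. Let $\alpha(m)$ be the largest conditional probability with which $S$, continuing from $m$ against an honest $T$, can make the interaction end by round $r$ with $V_T=x_T$. Define $\beta(m)$ with the two sides exchanged. Both are well defined by Lem. 2.

Suppose the next speaker belongs to $S$, and let $m'$ be the transcript one round later in an honest execution. Then $\alpha(m)\ge\alpha(m')$ always, while $\beta(m)=E[\beta(m')\mid m]$. The case of a speaker in $T$ is symmetric. Hence $\alpha\beta$ is a supermartingale along the honest execution.

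After round $r$, the two sides are independent given the transcript. So $\alpha\beta$ is then the conditional probability that the interaction has ended with $V=x$. At the start, Defn. 2 bounds $\alpha$ by $P_T(x_T)+\varepsilon$ and $\beta$ by $P_S(x_S)+\varepsilon$. Letting $r\to\infty$, we obtain
$$P(x)-\varepsilon\le\Pr(V=x)\le\big(P_S(x_S)+\varepsilon\big)\big(P_T(x_T)+\varepsilon\big).$$
As $\varepsilon\to0$, this gives $P\le P_SP_T$ pointwise. Both sides sum to one, so they are equal.

*Polite talk, achievability.* Partition $N$ into blocks, placing two parties together if no critical set separates them. If a distribution factors across two splits, it factors over their common refinement. Hence $P=\prod_BP_B$, with one factor for each block.

For a block $B$, consider the adversary structure
$$\mathcal A_B=\{A\in\mathcal A:B\not\subseteq A\}.$$
Suppose $A,A'\in\mathcal A_B$ cover $N$. Then $N\setminus A\subseteq A'$, so $A$ is critical. It follows that $B\subseteq A$ or $B\subseteq A'$, a contradiction.

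By Thm. 2, all $n$ parties can therefore sample $P_B$ by polite talk, in a fixed number of rounds and with error $\varepsilon/n$ against $\mathcal A_B$. Parties outside $B$ receive constant outputs. Run these protocols one after another with independent coins.

Fix $S\in\mathcal A$ and a block $B$, and condition on the earlier runs. If $B\not\subseteq S$, then $S\in\mathcal A_B$. The new view and the new honest outputs are then within $\varepsilon/n$ of an ideal experiment. That experiment draws a fresh $\overline X_B\sim P_B$ and generates the new view from the earlier view and $\overline X_{B\cap S}$.

If $B\subseteq S$, no honest party has an output from this run, so the same description holds exactly. Replacing all runs by their ideal experiments costs at most $\varepsilon$. Afterwards $\overline X\sim P$ and the entire view is generated from $\overline X_S$, as required. ∎

Table I compares Thms. 1 and 3.

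**Table I.** Conditions for sampling by malicious parties

| | Two parties, zero error [1] | $n$ parties, any $\mathcal A$, vanishing error |
|---|---|---|
| Polite talk | $P=P_1P_2$ | $P=P_SP_T$ for all critical $S$ |
| Cheap talk | $I(X_1;X_2)=C(X_1;X_2)$ | $I(X_S;X_T)=C(X_S;X_T)$ for all critical $S$ |

If any $t<n$ parties may be malicious, the critical sets are those with $n-t\le|S|\le t$. By Lem. 3, our protocols also have vanishing leakage to semi-honest coalitions. So, with vanishing error and leakage, the partition criterion of [2] suffices for all $n$ and all finite alphabets.

### B. Secure Protocols with Zero Error

For two parties, Thms. 1 and 3 show that zero error and vanishing error give the same distributions. This fails for three parties.

Write a Latin square as an operation $\circ$, so that any two of $a,b,c$ determine the third in the equation $a\circ b=c$. Let $P_\circ$ be uniform on these triples. Across any split, the single party's output is a function of the other two outputs. By Lem. 1 and Thm. 3, every $P_\circ$ is securely samplable by cheap talk.

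**Theorem 4.** *The distribution $P_\circ$ can be sampled by cheap talk with zero error against all proper subsets of $\{1,2,3\}$ if and only if the rows, columns, and symbols of the square can be relabeled to give the multiplication table of a group.*

*Proof.* *Converse.* Fix a row $a_0$ and a column $b_0$. Relabel each row $a$ by $a\circ b_0$ and each column $b$ by $a_0\circ b$. The operation now has an identity element $e$, and it suffices to prove that it is associative.

Fix a complete broadcast transcript $\tau$ of a zero-error protocol. Let $m_{12},m_{23},m_{31}$ range over the finitely many transcripts of the same length on the private channels.

Let $\mathsf A_a(m_{31},m_{12})$ be the probability that party 1, when fed its incoming messages in $(\tau,m_{31},m_{12})$, sends its outgoing messages in these transcripts and outputs $a$. Define the matrices $\mathsf B_b(m_{12},m_{23})$ and $\mathsf C_c(m_{23},m_{31})$ likewise for parties 2 and 3. In an honest execution,
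$$\operatorname{tr}(\mathsf A_a\mathsf B_b\mathsf C_c)=\Pr\big(\tau,\,V=(a,b,c)\big).\tag{5}$$

Suppose a malicious party 3 sends its messages in $(\tau,m_{23},m_{31})$ regardless of what it receives. The probability that it sees exactly these transcripts, and that $(V_1,V_2)=(a,b)$, is $(\mathsf A_a\mathsf B_b)(m_{31},m_{23})$. By Defn. 2 with $\varepsilon=0$, this probability depends on $(a,b)$ only through $a\circ b$. So we may write
$$\mathsf A_a\mathsf B_b=\mathsf M_{a\circ b}.$$
Similarly, each of $\mathsf B_b\mathsf C_c$ and $\mathsf C_c\mathsf A_a$ depends only on the symbol that completes the triple.

The three families of matrices act on spaces of row vectors in a cycle $E_1\to E_2\to E_3\to E_1$. Let $K_j\subseteq E_j$ be the subspace annihilated by all sufficiently long products taken in this cyclic order. The matrices map these subspaces into one another, and $\mathsf A_a\mathsf B_b\mathsf C_c$ is nilpotent on $K_1$. So (5) remains true for the induced maps on the quotients $E_j/K_j$.

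These induced maps are injective. Indeed, suppose $v\mathsf A_a\in K_2$ for one $a$. Then $v\mathsf M_{a\circ b}\in K_3$ for every $b$. Since $a\circ b$ ranges over all symbols, $v\mathsf A_{a'}\mathsf B_{b'}\in K_3$ for all $a'$ and $b'$, and so $v\in K_1$. The same argument applies to $\mathsf B_b$ and $\mathsf C_c$.

The three quotients therefore have equal dimension, and all the induced maps are invertible. On the quotients,
$$\mathsf M_{a\circ b}=(\mathsf A_a\mathsf B_e)(\mathsf A_e\mathsf B_e)^{-1}(\mathsf A_e\mathsf B_b)=\mathsf M_a\mathsf M_e^{-1}\mathsf M_b.$$
For $s=(a\circ b)\circ c$ and $s'=a\circ(b\circ c)$, it follows that $\mathsf M_s=\mathsf M_{s'}$ on the quotients. Multiplying by $\mathsf C_s$ and using (5) gives
$$\Pr\big(\tau,\,V=(s,e,s)\big)=\Pr\big(\tau,\,V=(s',e,s)\big).$$
Summing over $\tau$ shows that $P_\circ(s',e,s)=P_\circ(s,e,s)>0$. Hence $s'=s$.

*Achievability.* Each pair of parties simultaneously exchanges uniform group elements and multiplies them in a fixed order, obtaining $r_{12}$, $r_{23}$, and $r_{31}$. The outputs are
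$$V_1=r_{31}^{-1}r_{12},\qquad V_2=r_{12}^{-1}r_{23},\qquad V_3=r_{31}^{-1}r_{23}.$$
The products on channels with an honest end are independent and uniform. In particular, an honest execution has output law $P_\circ$.

If one party is malicious, its prescribed output is uniform and is determined by its view. Given that view, the product on the remaining channel is uniform, so the honest outputs are uniform among the compatible pairs.

If two parties are malicious, the honest output is uniform. The Markov chain is then automatic, since under $P_\circ$ that output is a function of the other two. ∎

For example, take the square with rows $01234$, $10342$, $24013$, $32401$, $43120$. It has identity $0$ and satisfies $1\circ1=0$, which is impossible in a group of order five. It is therefore not associative, and the proof above rules out zero error.

Every subset of its coordinates nevertheless has the same entropy as for the addition table of $\mathbb Z_5$, which can be sampled with zero error. So no condition on these entropies characterizes zero error for three parties. We do not obtain a general characterization for zero error.

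### C. Rational Protocols for Games

**Corollary 1.** *Suppose $P$ satisfies the condition of Thm. 3 for the available kind of talk. For every $\varepsilon>0$ there is a protocol with the following properties. If the players follow it and play their outputs, each expected payoff is within $\varepsilon$ of its value under $P$. If $P$ is resilient to $S\in\mathcal A$, no joint deviation of $S$, in talk or in play, raises the expected payoff of a member by more than $2\varepsilon$.*

*Proof.* Take a protocol with error $\varepsilon$. The first property follows from $d(V,X)\le\varepsilon$. The actions of a deviating $S$ are generated from its view. Generating them from $\overline U$ instead changes each expected payoff by at most $\varepsilon$, and gives a deviation of the form in Defn. 1. So each member $i$ receives at most $E[u_i(X)]+\varepsilon$. ∎

With two players, secure sampling by cheap talk attains exactly the convex hull of the Nash payoffs [1]. With three players it can attain more, even when the sampling must withstand any two malicious parties.

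Let players 1 and 2 choose between $\mathrm c$ and $\mathrm d$. Their payoffs at $\mathrm{cc}$, $\mathrm{cd}$, $\mathrm{dc}$, and $\mathrm{dd}$ are $(4,4)$, $(1,5)$, $(5,1)$, and $(0,0)$, in units of $1/5$. Add a third player with a constant payoff, whose action is a pair in $\{\mathrm c,\mathrm d\}^2$ and affects nobody.

Let $(X_1,X_2)$ be uniform on $\{\mathrm{cc},\mathrm{cd},\mathrm{dc}\}$, and let $X_3=(X_1,X_2)$. This is a correlated equilibrium. It is separable across every split, because the side containing player 3 knows the whole outcome. It gives players 1 and 2 a total of $20/3$ units, while every Nash equilibrium gives them at most $6$.
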